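# A Short Proof that Random Edge Pruning Outperforms Node Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained network can be compressed by deleting whole nodes or individual edges. Acharyya, Chattoraj, Zhang, Das and Štefankovič compared these options in a teacher-student model. Their main comparison says that, with $Z\ge4$ student nodes per teacher node and a fraction $c\le 1/Z$ of the parameters retained, random edge pruning has generalization error (GE) no larger than node pruning by a determinantal point process (DPP). Their argument ends with a plot covering finitely many values of $Z$. We give a short, self-contained proof for every $Z\ge4$, in which two linear estimates replace the plot. The proof needs no property of DPPs, so it applies to every node pruning rule, and it covers all $c\le1/4$. Their other four theorems follow from the same calculations.

## 1 Introduction

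Pruning lowers the cost of a neural network by discarding parameters after training. Experiments suggest that it pays to keep a diverse set of nodes [6], and that a sparse network usually does better than a dense network with as many parameters [2].

Acharyya et al. [1] studied both observations for a two-layer student that has learned $Z$ copies of each hidden node of a teacher. They first show that DPP node pruning beats random and importance node pruning. Their analysis culminates in their Theorem 4, which we call the main theorem: without reweighting, random edge pruning does at least as well as DPP node pruning.

Their proof imports a general formula for the GE and uses four lemmas to obtain a closed form for each method. The sign of the difference is then read from a plot for $Z$ between 4 and 30. This last step is delicate. At $Z=4$ and $c=1/4$, the two errors differ by about $0.2\%$.

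Our contributions are as follows.

- We prove the main theorem by showing that the linear function $1.27c$ separates the two quantities to be compared. There is no case analysis and no computer calculation.
- We remove the DPP from the argument. The only fact needed about the retained nodes is that the number of pairs of duplicates among them is nonnegative.
- We recover the remaining theorems of [1], including a second one argued there by a plot, and show that the hypothesis $Z\ge4$ cannot be weakened.

Theorems 1–5 are numbered as in [1]. No lemma of [1] is assumed.

## 2 Related Work

**Pruning Methods:** Mariet and Sra [6] introduced DIVNET, which samples nodes from a DPP and then refits their outgoing weights by least squares. Importance pruning [5] keeps the nodes with the largest outgoing weights. Blalock et al. [2] survey the empirical evidence on sparse and dense models.

**Theory of Pruning in the Teacher-Student Setup:** The model goes back to work including that of Saad and Solla [7]. The overparameterized solution used here was described by Goldt et al. [4]. The closest work is [1], to which the closed forms in Theorems 1 and 3 and the idea of counting retained copies are due. We rederive these formulas to keep the proof self-contained. What is new is the analytic comparison in Theorems 4 and 5, for which we know of no earlier proof beyond the plots in [1].

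Tran et al. [9, Theorem 10.2] extend the analysis of reweighted node pruning to unequal weights and group sizes. They show that the DPP is optimal among node samplers with the same inclusion probabilities. In a different setting, Ferré et al. [3] separate weight pruning from neuron pruning in random ReLU networks. Neither result gives the inequality studied here.

## 3 Preliminaries

**Teacher-Student Setup:** The input is $x\sim\mathcal N(0,I_N)$, and $\langle\cdot\rangle$ denotes the average over $x$. The teacher has $M$ hidden nodes with pre-activations $\rho_m=w_m^*\cdot x/\sqrt N$ and a common outgoing weight $v^*$. The student $f$ has $K$ hidden nodes with pre-activations $\lambda_i=w_i\cdot x/\sqrt N$ and outgoing weights $v_i$. With $g(u)=\operatorname{erf}(u/\sqrt2)$, its GE is

$$
\epsilon(f)=\frac12\Big\langle\Big(v^*\sum_{m=1}^M g(\rho_m)-\sum_{i=1}^K v_i\,g(\lambda_i)\Big)^2\Big\rangle .
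$$

We take $v^*\neq0$, since otherwise every error below vanishes. The pre-activations are centered and jointly Gaussian. Their covariances are the *order parameters*

$$
Q_{ik}=\frac{w_i\cdot w_k}{N},\qquad R_{im}=\frac{w_i\cdot w_m^*}{N},\qquad T_{mn}=\frac{w_m^*\cdot w_n^*}{N}.
$$

We work under assumptions (A1)–(A7) of [1], written out in the form in which they are used there.

- **(A1), (A2), (A4), (A5)** specify the model above: Gaussian inputs with $N\to\infty$, one hidden layer, the sigmoid $g$, and a real output.
- **(A3)** says that $K=ZM$ for a positive integer $Z$.
- **(A6), (A7)** describe the student after noiseless training. Its GE is zero, and its nodes form groups $G_1,\dots,G_M$ of size $Z$, with equal outgoing weights within each group. Moreover $T=I$, $R_{im}=\mathbf 1[i\in G_m]$, and $Q_{ik}$ is $1$ within a group and $0$ between groups.

We call two distinct nodes of the same group *twins*. The GE is continuous in the order parameters (Appendix A), so we compute directly with these limiting values.

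**Node Pruning:** A node pruning rule keeps a set $S$ of $k_n$ hidden nodes, and we write $\epsilon(S)$ for the resulting GE. Random node pruning chooses $S$ uniformly. DPP node pruning chooses $S$ with probability proportional to the principal minor $\det L_S$ of a kernel $L$. As in the analysis of [1], the kernel is the expected Gram matrix $L_{ik}=\langle\lambda_i\lambda_k\rangle=Q_{ik}$.

*Reweighting* replaces the outgoing weights of $S$ by those that best approximate the unpruned output in mean square. A hat, as in $\hat\epsilon(S)$, marks the GE after reweighting.

**Random Edge Pruning:** Each edge into the student's hidden layer is kept independently with probability $c$. Following [1], $\epsilon_c^{Rand\,Edge}(\mathbb E[f])$ denotes the GE evaluated at the order parameters averaged over this random choice. Remark 2 relates it to the GE of the random network itself.

## 4 GE of the Pruned Student Network

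Node and edge pruning are compared at equal parameter counts, which means $k_n/K=c$. Throughout, we put

$$
t=\frac1Z,\qquad\text{so that}\qquad k_nt=cM. \tag{1}
$$

Complete proofs are in Appendix C.

### 4.1 Comparing Node Pruning Rules

Let $p(S)$ be the number of unordered pairs of twins in $S$, and let $d(S)$ be the number of groups that $S$ meets. Theorem 1 expresses the GE through these two counts, and Theorem 2 reads off the comparisons.

**Theorem 1.** *Under (A1)–(A7), every set $S$ of $k_n$ nodes satisfies*

$$
\epsilon(S)=\frac{(v^*)^2}{6}\Big[M-k_nt(2-t)+2t^2p(S)\Big],\qquad
\hat\epsilon(S)=\frac{(v^*)^2}{6}\big[M-d(S)\big]. \tag{2}
$$

*For $k_n\le M$, the DPP never selects twins, and therefore*

$$
\epsilon_{k_n}^{DPP\,Node}=\frac{(v^*)^2}{6}\Big[k_n(1-t)^2+M-k_n\Big],\qquad
\hat\epsilon_{k_n}^{DPP\,Node}=\frac{(v^*)^2}{6}(M-k_n). \tag{3}
$$

**Theorem 2.** *Under (A1)–(A7), let $Z\ge2$. For $2\le k_n\le M$,*

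$$
\mathbb E\big[\epsilon_{k_n}^{Rand\,Node}\big]>\epsilon_{k_n}^{DPP\,Node}
\qquad\text{and}\qquad
\mathbb E\big[\hat\epsilon_{k_n}^{Rand\,Node}\big]>\hat\epsilon_{k_n}^{DPP\,Node}.
$$

*For $1\le k_n\le M$, every set $S$ of $k_n$ nodes, including the one chosen by importance pruning, has $\epsilon(S)>\hat\epsilon_{k_n}^{DPP\,Node}$.*

**Proof Idea of Theorems 1 and 2:** The outputs of the teacher nodes are orthogonal, so (2) is Pythagoras' theorem. Twins give equal rows in the DPP kernel and hence a zero determinant.

**Remark 1.** The lower bounds on $Z$ and $k_n$ in Theorem 2 are not stated in [1]. They are necessary: in each excluded case, (2) shows that the two sides are equal.

### 4.2 Comparing Node and Edge Pruning

Set

$$
a=\frac{c}{1+c},\qquad r=\frac{c}{\sqrt{2(1+c)}},\qquad
B=2\arcsin r,\qquad C=t\arcsin a+(1-t)\arcsin(ca).
$$

Up to constant factors, $B$ is the inner product of an edge-pruned group with its teacher node, and $C$ is the squared norm of the group.

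**Theorem 3.** *Under (A1)–(A7), for $0\le c\le1$,*

$$
\epsilon_c^{Rand\,Edge}(\mathbb E[f])=\frac{M(v^*)^2}{\pi}\Big[\frac\pi6-B+C\Big]. \tag{4}
$$

**Remark 2.** Suppose that no single edge carries a fixed share of a node's squared norm, that is, $\max_{m,j}(w^*_{mj})^2/N\to0$. Then the GE of the randomly pruned network converges to (4) in probability and in mean. This is proved at the end of Appendix C and is not needed for the theorems.

**Theorem 4 (main theorem).** *Under (A1)–(A7), let $Z\ge4$ and $c=k_n/K\le1/4$. Then every set $S$ of $k_n$ nodes satisfies*

$$
\epsilon(S)\ \ge\ \epsilon_c^{Rand\,Edge}(\mathbb E[f]),
$$

*strictly if $c>0$. In particular, $\epsilon_{k_n}^{DPP\,Node}\ge\epsilon_c^{Rand\,Edge}(\mathbb E[f])$ for all $Z\ge4$ and $0\le c\le1/Z$.*

**Proof Idea of Theorem 4:** Since $p(S)\ge0$, it suffices to show that $B\ge C+\frac\pi6(2-t)c$. Two terms of the arcsine series give $B\ge1.27c$. The bound $\arcsin y\le1.01y$ on $[0,1/5]$ shows that the right side is at most $1.2698c$.

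**Remark 3.** The comparison fails for each $Z\in\{1,2,3\}$ at $c=1/3\le1/Z$ (Appendix C). Thus the threshold $Z\ge4$ in [1] is sharp.

As observed in [1], reweighting reverses the comparison.

**Theorem 5.** *Under (A1)–(A7), let $Z\ge4$ and $c=k_n/K\le1/Z$. Multiply all outgoing weights of the edge-pruned student by any $A\in\mathbb R$, and denote the resulting GE by $\hat\epsilon_c^{Rand\,Edge}(\mathbb E[f])$. Then*

$$
\hat\epsilon_{k_n}^{DPP\,Node}\ \le\ \hat\epsilon_c^{Rand\,Edge}(\mathbb E[f]).
$$

**Proof Idea of Theorem 5:** Complete the square in $A$ and apply the same arcsine bounds.

## 5 Discussion and Future Work

The main theorem rests on one Gaussian identity and two linear estimates. The proof also shows that, for $Z\ge4$ and $0<c\le1/4$, no better way of selecting nodes can close the gap without reweighting. In particular, the conclusion holds for the regularized Gaussian kernel used in practice by [6], which can select twins.

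Like [1], we assume the structure of the trained student and do not prove that training reaches it. It would be interesting to extend the comparison between nodes and edges to the unequal groups of [9] and to noisy labels.

## Appendix A: GE and the Arcsine

We use two classical facts. The first is Sheppard's formula [8] in the form used in [7]. We include the standard proof.

**Lemma 1.** *If $U,V$ are centered and jointly Gaussian, then*

$$
\mathbb E[g(U)g(V)]=\frac2\pi\arcsin\frac{\operatorname{Cov}(U,V)}{\sqrt{(1+\operatorname{Var}U)(1+\operatorname{Var}V)}} .
$$

*Proof.* Let $\xi,\eta$ be standard normals, independent of each other and of $(U,V)$. Since $g(u)=\mathbb E\operatorname{sgn}(u+\xi)$, the left side equals $\mathbb E[\operatorname{sgn}(U+\xi)\operatorname{sgn}(V+\eta)]$. Realize $U+\xi$ and $V+\eta$ as the inner products of a standard planar Gaussian with two fixed vectors at angle $\theta\in[0,\pi]$. Then $\cos\theta$ is the argument of the arcsine above. By rotation invariance the signs differ with probability $\theta/\pi$, so the expectation is $1-2\theta/\pi=\frac2\pi\arcsin(\cos\theta)$. ∎

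Expanding the square in the GE now shows that, for fixed outgoing weights, it is a bounded continuous function of the order parameters.

The second fact is that the series $\arcsin y=y+\frac16y^3+\frac3{40}y^5+\cdots$ has positive, decreasing coefficients. Hence

$$
y+\frac{y^3}{6}\ \le\ \arcsin y\ \le\ y+\frac{y^3}{6(1-y^2)}\qquad(0\le y<1). \tag{5}
$$

For $y\le1/5$ the last term is at most $y/144$, so

$$
\arcsin y\le1.01\,y\qquad(0\le y\le1/5). \tag{6}
$$

## Appendix B: The DPP Kernel

If $S$ contains twins, then $Q_S$ has two equal rows and determinant $0$. Otherwise $Q_S$ is an identity matrix. Thus, for $k_n\le M$, the DPP is uniform on the twin-free sets of size $k_n$. This fact is not used for Theorem 4.

## Appendix C: Proofs of the Theorems

**Proof of Theorem 1.** Put $h_m=g(\rho_m)$. By Lemma 1, the $h_m$ are orthogonal and $\langle h_m^2\rangle=\frac2\pi\arcsin\frac12=\frac13$. For $i\in G_m$ we have $\langle(\lambda_i-\rho_m)^2\rangle=1-2+1=0$, so node $i$ outputs $h_m$. Zero GE then forces $v_i=tv^*$.

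Let $l_m=|S\cap G_m|$. The teacher's output minus the pruned student's output is $v^*\sum_m(1-tl_m)h_m$, so

$$
\epsilon(S)=\frac{(v^*)^2}{6}\sum_m(1-tl_m)^2 .
$$

Substituting $\sum l_m=k_n$ and $\sum l_m^2=k_n+2p(S)$ gives the first formula in (2).

Reweighting projects $v^*\sum h_m$ onto the span of the $h_m$ with $l_m>0$. Each of the other $M-d(S)$ terms contributes $(v^*)^2/6$ to the GE, which gives the second formula. By Appendix B, a DPP sample has $p(S)=0$ and $d(S)=k_n$, and (3) follows. ∎

**Proof of Theorem 2.** By (2), a twin-free set has the same two errors as a DPP sample. A set with twins has $p(S)>0$ and $d(S)<k_n$, so both of its errors are strictly larger. When $Z,k_n\ge2$, a uniform set contains twins with positive probability. This proves the first two inequalities. For the third, (2) and (3) give

$$
\epsilon(S)-\hat\epsilon_{k_n}^{DPP\,Node}\ge\frac{(v^*)^2}{6}k_n(1-t)^2>0. \qquad\blacksquare
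$$

**Proof of Theorem 3.** One edge survives with probability $c$, and two distinct edges both survive with probability $c^2$. For a node $i\in G_m$ and a twin $k$ of $i$, the averaged order parameters are therefore

$$
Q_{ii}=c,\qquad Q_{ik}=c^2,\qquad R_{im}=c,\qquad T_{mm}=1,
$$

and all entries between different groups remain $0$. An average of covariance matrices is a covariance matrix, so we may take Gaussian pre-activations with these covariances.

Let $u_m=t\sum_{i\in G_m}g(\lambda_i)$. The square $u_m^2$ has $Z$ diagonal and $Z(Z-1)$ off-diagonal terms, each with coefficient $t^2$. Lemma 1 gives

$$
\langle h_m^2\rangle=\frac13,\qquad\langle h_mu_m\rangle=\frac B\pi,\qquad\langle u_m^2\rangle=\frac{2C}\pi,
$$

and it shows that functions belonging to different groups are orthogonal. If the outgoing weights are multiplied by $A$, the GE is thus

$$
\frac{(v^*)^2}{2}\sum_m\big\langle(h_m-Au_m)^2\big\rangle=\frac{M(v^*)^2}{\pi}\Big[\frac\pi6-AB+A^2C\Big]. \tag{7}
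$$

Take $A=1$. ∎

**Proof of Theorem 4.** By (1), (2), (4) and $p(S)\ge0$,

$$
\epsilon(S)-\epsilon_c^{Rand\,Edge}(\mathbb E[f])\ \ge\ \frac{M(v^*)^2}{\pi}\Big[B-C-\frac\pi6(2-t)c\Big]. \tag{8}
$$

We have $t\le\frac14$ and $a\le\frac15$, as well as $a=c(1-a)$ and $r^2=ca/2$.

Squaring the lower bound in (5) gives

$$
B^2\ \ge\ 4r^2+\frac43r^4=c^2\Big(2-2a+\frac{a^2}3\Big)\ \ge\ \frac{121}{75}\,c^2\ \ge\ (1.27c)^2,
$$

because the quadratic in $a$ decreases on $[0,\frac15]$. On the other side, (6) gives

$$
C\ \le\ 1.01\big[ta+(1-t)ca\big]=1.01\,c\,\big[t+(1-2t)a\big]\ \le\ 0.202\,(1+3t)\,c .
$$

Since $\pi/6<0.5236$, we conclude that

$$
C+\frac\pi6(2-t)c\ \le\ (1.2492+0.0824\,t)\,c\ \le\ 1.2698\,c\ \le\ 1.27\,c\ \le\ B .
$$

So the right side of (8) is nonnegative, and it is positive when $c>0$. ∎

**Proof of Theorem 5.** For $c=0$, both errors equal $M(v^*)^2/6$. Let $c>0$. Then $C\ge ta>0$. Also $r^2=ca/2\le1/40$, so (6) applies to $r$. Completing the square gives

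$$
AB-A^2C\ \le\ \frac{B^2}{4C}\ \le\ \frac{1.01^2\,r^2}{ta}=\frac{1.01^2}{2}\,cZ\ <\ \frac\pi6\,cZ .
$$

Hence (7) exceeds $\frac{M(v^*)^2}{6}(1-cZ)=\frac{(v^*)^2}{6}(M-k_n)$, which is $\hat\epsilon_{k_n}^{DPP\,Node}$. ∎

**Proof of Remark 3.** Let $Z\le3$, $M=3$ and $k_n=Z$. Then $c=\frac13$, $a=\frac14$ and $r^2=\frac1{24}$. For a DPP sample, (8) is an equality. By (5) and $\pi>3$,

$$
\frac Bc\le\sqrt{\frac32}\cdot\frac{139}{138}<\frac54,
\qquad
\frac Cc+\frac\pi6(2-t)\ \ge\ \Big(\frac14+\frac t2\Big)+\Big(1-\frac t2\Big)=\frac54 .
$$

So DPP node pruning has strictly smaller GE than random edge pruning. ∎

**Proof of Remark 2.** Before pruning, $w_i=w_m^*$ for $i\in G_m$. After pruning, each entry of $Q$ and $R$ therefore has the form $N^{-1}\sum_j\beta_jw^*_{mj}w^*_{nj}$, with independent $\beta_j\in\{0,1\}$. Since $T_{nn}=1$, its variance is at most

$$
\frac1{N^2}\sum_j(w^*_{mj})^2(w^*_{nj})^2\ \le\ \max_j\frac{(w^*_{mj})^2}{N}\ \longrightarrow\ 0 .
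$$

By Chebyshev's inequality, the order parameters converge in probability to their averages. The GE is a bounded continuous function of them, so it converges to (4) in probability and in mean. ∎
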